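\documentclass[onecolumn,10pt,conference]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\bB}{\mathbf{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Dep}{\mathrm{Dep}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Capacity Loss of Bit Interleaved Coded Modulation\\ with Arbitrarily Long Mappers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bit interleaved coded modulation (BICM) loses rate because it treats the label bits separately. We ask whether a mapper that acts jointly on $n$ channel symbols can remove the loss. The setting is the Gaussian channel with a fixed finite constellation, a fixed symbol distribution and any fixed positive SNR. The label bits are independent, and their number is at most proportional to $n$. We exclude signals that are products of binary signals on orthogonal axes, such as BPSK and QPSK, for which there is no loss. For every other signal we prove two results. First, relabeling cannot close the gap: mappers without redundancy lose at least a positive constant per symbol, uniformly in $n$. Second, when redundancy and common randomness are allowed, the least loss per symbol is of exact order $\sqrt{(\log n)/n}$. Both converses follow from one inequality, which says that the label bits can be nearly independent given the output only if the mapper supplies extrinsic information, as an error-correcting code does. For equiprobable bits the results are operational limits of parallel BICM. The constants in the converses are not explicit.
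\end{abstract}

\section{Introduction}

In bit interleaved coded modulation (BICM) \cite{Zehavi,Caire}, a mapper turns bits into constellation points, and the demapper hands the binary decoder one posterior probability for each bit. The resulting rate, the BICM capacity, is the sum of the mutual informations between the individual bits and the channel output. It is usually smaller than the coded modulation (CM) capacity, because the dependence among the bits given the output is thrown away. Multistage decoding recovers the difference \cite{Wachsmann}, at the price of making the binary decoders wait for one another.

Martinez et al.\ \cite{Mismatched} showed that the BICM capacity is achievable without an ideal interleaver. Ingber and Feder \cite{IF} introduced parallel BICM (PBICM), in which a finite interleaver and a dither give every binary codeword an exactly memoryless channel. They proved both achievability and a converse: for any mapper, the capacity of PBICM is the BICM capacity. The mapper is therefore the only part of the scheme that affects its capacity, and their theorem applies equally to a mapper that spans $n$ channel symbols. This leads to our question. \emph{How close to the CM capacity can independent binary decoders get, if the mapper is optimal and has length $n$?}

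Earlier work gives partial information.
\begin{itemize}
\item For a given constellation, the effect of the labeling is understood in the limits of low SNR \cite{Wideband,AgrellAlvarado} and high SNR \cite{HighSNR}. Independent bits with unequal probabilities are studied in \cite{Shaping}. These results keep the dimension fixed.
\item Multidimensional mappings have been designed for iterative receivers \cite{Gresset} and evaluated for bit-wise receivers \cite{FourD}. The loss also remains a concern in multiple-antenna systems \cite{Studer}. We know of no lower bound on the loss that holds for all labelings in all dimensions.
\item The closest converse concerns a different problem. Kochman, Ordentlich and Polyanskiy \cite{KOP} proved that the bit error rate of a binary source, sent over a binary symmetric channel with bandwidth expansion, exceeds its positive limit by $\Omega(n^{-1/2})$. Separation gives order $\sqrt{(\log n)/n}$ there, and they left the logarithmic factor open.
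\end{itemize}

We consider the additive white Gaussian noise (AWGN) channel with a fixed finite constellation, symbol distribution and SNR. The mapper has at most $Kn$ independent input bits, with $K$ fixed. The signal is assumed not to be \emph{separable} (Definition \ref{def:sep}). This covers every one-dimensional constellation with more than two points and every two-dimensional constellation with more than four, at every positive SNR. Our results are the following.
\begin{itemize}
\item The dependence among the bits given the output, plus the extrinsic information about the symbols, is at least $cn$ for every mapper (Theorem \ref{thm:main}).
\item Every labeling of the $n$-fold constellation loses at least a constant per symbol. The same holds for all mappers with sufficiently small redundancy (Theorem \ref{thm:label}).
\item Over all mappers, with common randomness allowed, the least loss is $\Theta(\sqrt{(\log n)/n})$ per symbol (Theorem \ref{thm:order}). A random channel code used as the mapper attains this order.
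\end{itemize}

The proof of Theorem \ref{thm:main} assumes that both quantities are $o(n)$ and shows that the mapper then behaves like $n$ lossless mappers of length one, which do not exist. Several tools are borrowed. Revealing a sparse random set of symbols is the pinning method \cite{Montanari}. Using hypercontractivity to remove small influences follows Friedgut \cite{Friedgut}. Extracting a common part of several random variables is in the spirit of G\'acs and K\"orner \cite{GK}. The proof of Theorem \ref{thm:order} uses an area identity as in \cite{Area}, and the observation of \cite{KOP} that a good scheme must also work on slightly different channels.

Section \ref{sec:model} sets up the model. Section \ref{sec:main} proves the main inequality, and Section \ref{sec:loss} derives the bounds on the loss. Section \ref{sec:disc} discusses their scope.

\section{The Communication Model}\label{sec:model}

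Notation: logarithms are natural, $h(\cdot)$ is the binary entropy function and $[n]=\{1,\dots,n\}$. Vectors are bold. We write $\bY_N$ for the entries indexed by $N$, $\bY_{-i}$ for all entries but the $i$th, and $\bY^i$ for the first $i$. The variance of a random vector is the trace of its covariance, and $\|\cdot\|_1$ is the total variation norm.

$S_u$ denotes a random subset of $[n]$, independent of everything else, that contains each index independently with probability $u$. For any set function $F$,
\begin{equation}\label{eq:russo}
\frac{d}{du}\EE F(S_u)=\sum_{i}\EE\left[F(S_u\cup\{i\})-F(S_u\setminus\{i\})\right].
\end{equation}
Whenever such an independent random set appears in a posterior or in an information quantity, we also condition on the set. For a bit $B$ we use Pinsker's inequality in the form
\begin{equation}\label{eq:pinsker}
\EE\left(\Pr\{B=1|U,V\}-\Pr\{B=1|U\}\right)^2\le \tfrac12 I(B;V|U).
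\end{equation}

\subsection{Channel model}

The constellation is a finite set $\X\subset\RR^d$, and $P$ is a distribution on $\X$ with full support. The channel is $Y=X+Z$ with $Z\sim\mathcal N(0,I_d)$, so the SNR is absorbed in $\X$. Let $W_x$ be the output density for the input $x$, and let $\chi W=\sum_x\chi(x)W_x$ for a distribution $\chi$ on $\X$. Put $Q=PW$. The CM capacity is
\[
C=\sum_xP(x)D(W_x\|Q).
\]
The densities $W_x$ are linearly independent. By Pinsker's inequality and the bound $D(\chi\|P)\le\sum_x(\chi(x)-P(x))^2/P(x)$, there is $\lambda\in(0,1]$ with
\begin{equation}\label{eq:lambda}
D(\chi W\|Q)\ge\lambda D(\chi\|P)\quad\text{for all }\chi.
\end{equation}

\begin{defn}\label{def:sep}
$P$ is \emph{separable} if it is the distribution of $x_0+\sum_jB_jv_j$ for finitely many independent bits $B_j$ and pairwise orthogonal vectors $v_j$.
\end{defn}

A separable distribution has at most $2^d$ points. For a single symbol, separability is exactly the condition for zero loss.

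\begin{lem}\label{lem:one}
Let $B_1,\dots,B_m$ be independent bits, jointly distributed with $X\sim P$, and let $Y=X+Z$ with independent noise. If $\sum_jI(B_j;Y)\ge C$, then $P$ is separable. Conversely, the bits in Definition \ref{def:sep} satisfy $\sum_jI(B_j;Y)=C$.
\end{lem}
\begin{IEEEproof}
Discard constant bits. We have $\sum_jI(B_j;Y)\le I(\bB;Y)\le I(X;Y)=C$. The second inequality is tight if and only if $X$ is a function $\mu(\bB)$. The first is then tight if and only if the posterior of $\bB$ is a product distribution. This means that $\langle y,\mu(\bb)\rangle-\|\mu(\bb)\|^2/2$ is affine in $\bb\in\{0,1\}^m$ for all $y$. Equivalently, $\mu(\bb)=x_0+\sum_jb_jv_j$ with $\langle v_j,v_k\rangle=0$ for $j\ne k$.
\end{IEEEproof}

\subsection{Mappers of length $n$}

A \emph{mapper} consists of independent nonconstant bits $\bB=(B_1,\dots,B_m)$, not necessarily equiprobable, and a function $\mu:\{0,1\}^m\to\X^n$, not necessarily injective. We set $\bX=\mu(\bB)$ and $\bY=\bX+\bZ$. The index $i$ always refers to symbols and $j$ to bits. The demapper output and the BICM capacity per symbol are
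\[
p_j(\by)=\Pr\{B_j=1|\bY=\by\},\qquad R(\mu)=\frac1n\sum_{j}I(B_j;\bY).
\]
For equiprobable bits, \cite[Theorem 2]{IF}, applied to the channel from $\bB$ to $\bY$, says that $R(\mu)$ is the highest rate per symbol at which PBICM with this mapper is reliable.

The \emph{symbol distribution} of a mapper is $\frac1n\sum_iP_{X_i}$. When $|\X|=2^L$ and $P$ is uniform, a \emph{labeling} is a bijective mapper with $nL$ equiprobable bits.

\begin{defn}
The \emph{dependence}, the \emph{extrinsic information} and the \emph{total loss} of a mapper are
\begin{align*}
\Dep&=\sum_jH(B_j|\bY)-H(\bB|\bY),\\
\Ext&=\sum_i\EE D(P_{X_i|\bY_{-i}}\|P),\\
\Delta&=\sum_i\EE D(W_{X_i}\|Q)-nR(\mu).
\end{align*}
\end{defn}

If the symbol distribution is $P$, then $\Delta=n(C-R(\mu))$. Independence of the bits gives $nR(\mu)=I(\bB;\bY)-\Dep$. Hence for every mapper
\begin{equation}\label{eq:loss}
\Delta=\Dep+D(P_\bY\|Q^n)\le\Dep+\Ext,
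\end{equation}
where the inequality follows from the chain rule, data processing and convexity.

\begin{lem}\label{lem:basic}
For every $A\subset[m]$ and every random variable $V$,
\begin{align}
\sum_{j\in A}I(B_j;\bB_{A^c},V|\bY)&\le\Dep+I(\bB;V|\bY,\bB_{A^c}),\label{eq:side}\\
\sum_i\EE\,\Var(X_i|\bY,\bB_{A^c})&\le2|A|.\label{eq:mmse}
\end{align}
\end{lem}
\begin{IEEEproof}
Subadditivity of entropy gives
\[
\sum_{j\in A}H(B_j|\bY)\le\Dep+H(\bB_A|\bY,\bB_{A^c}),\qquad
\sum_{j\in A}H(B_j|\bY,\bB_{A^c},V)\ge H(\bB_A|\bY,\bB_{A^c},V).
\]
Subtracting proves (\ref{eq:side}). By the I-MMSE formula \cite{GSV}, $I(\bX;\bY|\bB_{A^c})$ is half the integral, over $s\in[0,1]$, of the minimum mean square error in estimating $\bX$ from $(\sqrt s\,\bX+\bZ,\bB_{A^c})$. This error decreases in $s$, and the mutual information is at most $|A|\log2$. This proves (\ref{eq:mmse}).
\end{IEEEproof}

\section{Dependence and Extrinsic Information}\label{sec:main}

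Each of $\Dep$ and $\Ext$ can be small by itself. A labeling has $\Ext=0$, and a reliable channel code has $\Dep=o(n)$. They cannot be small together.

\begin{theorem}\label{thm:main}
Let $P$ be nonseparable and let $K>0$. There is $c=c(\X,P,K)>0$ such that every mapper, of any length $n$ and with $m\le Kn$ bits, satisfies
\[
\Dep+\Ext\ge cn.
\]
\end{theorem}

The proof occupies this section. Suppose that the theorem fails. The quantities $n$, $m$, $\Dep$ and $\Ext$ add when independent mappers are placed side by side. There is therefore a sequence of mappers with
\begin{equation}\label{eq:assume}
n\to\infty,\qquad m\le Kn,\qquad \Dep=o(n),\qquad \Ext=o(n).
\end{equation}
\emph{All lemmas in this section assume (\ref{eq:assume})}, and limits are taken along this sequence.

We use two elementary facts repeatedly. For $O(n)$ uniformly bounded random variables, the sum of the second moments is $o(n)$ if and only if the sum of the first absolute moments is. Also, let $\Psi_1,\Psi_2\ge0$ be continuous on a compact set, and suppose that $\Psi_2$ vanishes wherever $\Psi_1$ does. Then
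\begin{equation}\label{eq:compact}
\text{for every }\eps>0\text{ there is }M_\eps\text{ with }\Psi_2\le\eps+M_\eps\Psi_1 .
\end{equation}

\subsection{Each bit depends on few symbols}

A \emph{$\kappa$-system} is a family of sets $N_1,\dots,N_m\subset[n]$, which are functions of $\bB$, such that each set has at most $\kappa$ elements and each $i$ lies in at most $\kappa$ of the sets.

\begin{lem}\label{lem:local}
For every $\gamma>0$ there are $\kappa$ and $\kappa$-systems with
\[
\sum_j\EE\,\Var\big(p_j(\bY)\,|\,\bB,\bY_{N_j}\big)\le\gamma n+o(n).
\]
\end{lem}
\begin{IEEEproof}
Given $\bB$, regard $p_j(\bY)$ as a function of $\bZ$. Let $\EE_Z$ average over the noise only, and let $\nabla_i$ be the gradient in $Z_i\in\RR^d$. Let $U_tg(\mathbf z)=\EE\, g(e^{-t}\mathbf z+\sqrt{1-e^{-2t}}\,\bZ)$ be the Ornstein--Uhlenbeck operator. We use the Gaussian Poincar\'e inequality and the standard facts
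\begin{equation}\label{eq:OU}
\nabla_iU_t=e^{-t}U_t\nabla_i,\qquad
\sum_i\EE_Z\|\nabla_iU_tg\|^2\le\frac{\EE_Zg^2}{t},\qquad
\big(\EE_Z(U_tg)^2\big)^{1/2}\le\big(\EE_Z|g|^r\big)^{1/r},
\end{equation}
where $r=1+e^{-2t}<2$. The second follows from the Hermite expansion, and the third is Nelson's hypercontractive inequality \cite{Nelson}.

Suppose that $(\bB,\bY,\bY')$ and $(\bB,\bY',\bY)$ have the same distribution. Compare both $p_j(\bY)$ and $p_j(\bY')$ with $\Pr\{B_j=1|\bY,\bY'\}$. By (\ref{eq:pinsker}), and (\ref{eq:side}) with $A=[m]$,
\begin{equation}\label{eq:stable}
\sum_j\EE\big(p_j(\bY)-p_j(\bY')\big)^2\le2\,\Dep+2I(\bB;\bY'|\bY).
\end{equation}
We now choose three constants $t$, $\Lambda$ and $\alpha$, in this order.

\emph{Smoothing.} Put $\phi_j=U_tp_j$. Let $\bY'=\bX+e^{-t}\bZ+\sqrt{1-e^{-2t}}\,\bZ'$, where $\bZ'$ is fresh noise. Given $\bY$, this is an independent observation of $\bX$ with SNR factor $(1-e^{-t})/(1+e^{-t})\le t$. Jensen's inequality and (\ref{eq:stable}) give
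\begin{equation}\label{eq:smooth}
\sum_j\EE(p_j-\phi_j)^2\le tn\max_{x\in\X}\|x\|^2+o(n).
\end{equation}
Fix $t>0$ so that the right side is at most $\gamma n/6+o(n)$.

\emph{Symbols that affect many bits.} Let $w_{ij}=\EE_Z\|\nabla_i\phi_j\|^2$, a function of $\bB$. By (\ref{eq:OU}), $\sum_iw_{ij}\le1/t$. The set $\HH=\{i:\sum_jw_{ij}>\Lambda\}$ therefore has at most $\beta n$ elements, where $\beta=K/(t\Lambda)$. Form $\bY'$ by redrawing the noise on $\HH$. For $\beta\le1/2$,
\[
I(\bB;\bY'|\bY)\le H(\HH,\bX_\HH)\le n\big(h(\beta)+\beta\log|\X|\big).
\]
The operator $U_t$ is a contraction and commutes with averaging over $\bZ_\HH$. By (\ref{eq:stable}) we can thus fix $\Lambda\ge1$ so that
\begin{equation}\label{eq:heavy}
\sum_j\EE\,\Var(\phi_j|\bB,\bY_{\HH^c})\le\sum_j\EE\,\Var(p_j|\bB,\bY_{\HH^c})\le\gamma n/6+o(n).
\end{equation}

\emph{Small influences.} Let $\LL=\{(i,j):i\notin\HH,\ w_{ij}\le\alpha\}$. We claim that for small enough $\alpha$,
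\begin{equation}\label{eq:light}
\EE\sum_{(i,j)\in\LL}w_{ij}\le\gamma n/6+o(n).
\end{equation}
Let $A\subset[m]$ contain each bit independently with probability $\alpha$. Below, $c_1$ and $c_2$ depend only on $\X$ and $K$. By (\ref{eq:mmse}), the symbols can be guessed from $(\bY,\bB_{A^c})$ with average error probability $O(\alpha)$. Fano's inequality gives, for small $\alpha$,
\[
\sum_iH(X_i|\bY,\bB_{A^c})\le c_1n\alpha\log(1/\alpha).
\]
Choose $\eta=\eta_n\to0$ with $\Dep/\eta=o(n)$, and let $F(S)=\EE_A\sum_{j\in A}I(B_j;\bX_S|\bY,\bB_{A^c})$. By (\ref{eq:side}),
\[
\EE F(S_\eta)\le\Dep+\eta\, c_1n\alpha\log(1/\alpha).
\]
By (\ref{eq:russo}) and the mean value theorem, there is $u\le\eta$ such that, with $V=(\bB_{A^c},\bX_{S_u})$,
\begin{equation}\label{eq:pin}
\EE_A\sum_i\sum_{j\in A}I(B_j;X_i|\bY,V)\le c_1n\alpha\log(1/\alpha)+o(n).
\end{equation}
Here we used that the terms with $i\in S_u$ vanish. Let $q_j=\Pr\{B_j=1|\bY,V\}$. By (\ref{eq:pinsker}) and (\ref{eq:side}),
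\begin{equation}\label{eq:pq}
\EE\sum_{j\in A}(p_j-q_j)^2\le\Dep+\eta n\log|\X|=o(n).
\end{equation}

Since $V$ does not involve the noise, differentiating Bayes' formula gives $\nabla_iq_j=\mathrm{Cov}(X_i,B_j|\bY,V)$. Under the posterior given the realized $(\bY,V)$, let $\nu_i$ be the variance of $X_i$, and let $\iota_i$ be the sum over $j\in A$ of the mutual informations between $B_j$ and $X_i$. The Cauchy--Schwarz inequality and (\ref{eq:pinsker}) give
\[
\sigma_i^2:=\sum_{j\in A}\|\nabla_iq_j\|^2\le\nu_i\iota_i .
\]
We have $\sigma_i^r\le\sigma_i+\sigma_i^2\le\nu_i+\iota_i+\nu_i\iota_i$, and $\nu_i$ is bounded. So (\ref{eq:mmse}) and (\ref{eq:pin}) imply
\begin{equation}\label{eq:sigma}
\EE\sum_i\sigma_i^r\le c_2n\alpha\log(1/\alpha)+o(n).
\end{equation}

Define
\[
a_i=\sum_{j\in A:\,(i,j)\in\LL}w_{ij},\qquad a_i'=\sum_{j\in A}\EE_Z\|\nabla_iU_t(p_j-q_j)\|^2 .
\]
By (\ref{eq:OU}) and (\ref{eq:pq}), $\EE\sum_ia_i'=o(n)$. The vector $(\nabla_iU_tq_j)_{j\in A}$ has norm at most $U_t\sigma_i$ pointwise. The triangle inequality and hypercontractivity therefore give $\sqrt{a_i}\le(\EE_Z\sigma_i^r)^{1/r}+\sqrt{a_i'}$. With (\ref{eq:sigma}) and Jensen's inequality,
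\[
\EE\sum_ia_i^{r/2}\le2c_2n\alpha\log(1/\alpha)+o(n).
\]
The set $A$ is independent of the $w_{ij}$. Hence
\[
\EE\sum_ia_i=\alpha\,\EE\sum_{\LL}w_{ij},\qquad \EE a_i^2\le\alpha^2\Lambda^2+\alpha^2\Lambda\le2\alpha^2\Lambda^2 .
\]
Every $a\ge0$ satisfies $a\le\alpha^{(2-r)/4}a^{r/2}+\alpha^{-1/2}a^2$, as one sees by comparing $a$ with $\sqrt\alpha$. Combining these bounds,
\[
\frac1n\EE\sum_{\LL}w_{ij}\le2c_2\alpha^{(2-r)/4}\log(1/\alpha)+2\Lambda^2\sqrt\alpha+o(1).
\]
Since $r<2$, this proves (\ref{eq:light}).

\emph{Conclusion.} Let $N_j=\{i\notin\HH:w_{ij}>\alpha\}$. This is a $\kappa$-system with $\kappa=\max(1/t,\Lambda)/\alpha$. Apply the Efron--Stein inequality, treating $\bZ_\HH$ as one variable, and then the Poincar\'e inequality:
\[
\sum_j\EE\,\Var(\phi_j|\bB,\bY_{N_j})\le\sum_j\EE\,\Var(\phi_j|\bB,\bY_{\HH^c})+\EE\sum_\LL w_{ij}.
\]
Finally, $\EE\,\Var(p_j|\cdot)\le2\EE(p_j-\phi_j)^2+2\EE\,\Var(\phi_j|\cdot)$. The lemma follows from (\ref{eq:smooth}), (\ref{eq:heavy}) and (\ref{eq:light}).
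\end{IEEEproof}

\subsection{Each bit depends on at most one symbol}

For a distribution $\pi$ on $\{0,1\}\times\X$, define
\[
\Phi_\pi(y)=\frac{\sum_x\pi(1,x)W_x(y)}{\sum_{b,x}\pi(b,x)W_x(y)},\qquad y\in\RR^d .
\]
Let $\pi_{ij}$ be the distribution of $(B_j,X_i)$ given $\bY_{-i}$. As a function of its $i$th argument, $p_j$ is $\Phi_{\pi_{ij}}$.

Let $\F_1$ be the set of functions of the form
\begin{equation}\label{eq:logistic}
y\mapsto\frac1{1+e^{-s-\langle v,y\rangle}},\qquad s\in\RR,\quad v\in(\X-\X)\setminus\{0\},
\end{equation}
that are equal to $\Phi_\pi$ for some $\pi$ with $\X$-marginal $P$. Let $\F$ consist of $\F_1$ and the constants in $[0,1]$.

\emph{The set $\F_1$ is finite.} To see this, put $g_b(x)=\pi(b,x)e^{-\|x\|^2/2}$ and $g(x)=P(x)e^{-\|x\|^2/2}$, all extended by zero outside $\X$. If $\Phi_\pi$ has the form (\ref{eq:logistic}), then linear independence of exponentials gives $g_1(x)=e^sg_0(x-v)$. For a fixed $x_0\in\X$ we get the identity of Laurent polynomials
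\[
\sum_{k\in\mathbb Z}g(x_0+kv)\zeta^k=(1+e^s\zeta)\sum_{k\in\mathbb Z}g_0(x_0+kv)\zeta^k .
\]
The left side is nonzero and does not depend on $\pi$. It has $-e^{-s}$ as a root, so each $v$ allows only finitely many $s$.

Write $\mathrm{dist}_x$ for distance in $L^2(W_x)$. In this metric $\F$ is compact, and the members of $\F_1$ are isolated points of $\F$.

\begin{lem}\label{lem:line}
For fixed $\kappa$ and any $\kappa$-systems,
\[
\EE\sum_j\sum_{i\in N_j}\mathrm{dist}_{X_i}(\Phi_{\pi_{ij}},\F)=o(n).
\]
\end{lem}
\begin{IEEEproof}
Choose $\alpha=\alpha_n\to0$ with $\Dep/\alpha=o(n)$, and let $A$ contain each bit independently with probability $\alpha$. For every $j$ put $V_j=\bB_{A^c\setminus\{j\}}$ and $q_j=\Pr\{B_j=1|\bY,V_j\}$. These do not depend on whether $j\in A$. By (\ref{eq:pinsker}) and (\ref{eq:side}),
\begin{equation}\label{eq:pq2}
\sum_j\EE(p_j-q_j)^2=\frac1\alpha\EE\sum_{j\in A}(p_j-q_j)^2=o(n).
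\end{equation}
Let $\pi'_{ij}$ be the distribution of $(B_j,X_i)$ given $(\bY_{-i},V_j)$. Let $\iota_{ij}$ be the mutual information between $B_j$ and $X_i$ under the posterior given the realized $\bY$. Let
\[
\tau_{ij}=\EE\big[\Var(X_i|\bY,V_j,B_j)\,\big|\,\bY,V_j\big].
\]
Fix $\delta>0$. We show that, among the pairs with $i\in N_j$, the expected number violating any of the following conditions is $o(n)$.
\begin{itemize}
\item[(a)] The $\X$-marginal of $\pi_{ij}$ is within $\delta$ of $P$.
\item[(b)] $\mathrm{dist}_{X_i}(\Phi_{\pi_{ij}},\Phi_{\pi'_{ij}})\le\delta$.
\item[(c)] $\min(\iota_{ij},\tau_{ij})\le\delta$.
\end{itemize}
For (a), use $\Ext=o(n)$ and the fact that each $i$ occurs in at most $\kappa$ pairs. For (b), note that $Y_i\sim W_{X_i}$ given $(\bB,A,\bY_{-i})$. The expected sum of the squared distances is therefore at most $\kappa$ times the quantity in (\ref{eq:pq2}).

For (c), fix $\by$ and compute entropies under the posterior given $\bY=\by$. Let $T_\by(J)=\sum_{j\in J}H(B_j)-H(\bB_J)$. This set function is nonnegative and superadditive on disjoint sets, and $\EE T_\bY([m])=\Dep$. Moreover,
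\begin{equation}\label{eq:greedy}
\sum_{j\in J}\iota_{ij}\le T_\by(J)+\log|\X| .
\end{equation}
Put $k=\lceil(1+\log|\X|)/\delta\rceil$. Choose a maximal family of disjoint $k$-element sets $J$ with $T_\by(J)\ge1$, and let $J^*(\by)$ be their union. Then $\EE|J^*|\le k\,\Dep=o(n)$, so the pairs with $j\in J^*$ may be ignored. By maximality and (\ref{eq:greedy}), each $i$ has fewer than $k$ indices $j\notin J^*$ with $\iota_{ij}>\delta$. These indices are determined by $\bY$. Also, $\EE[\tau_{ij}|\bY]\le\EE[\Var(X_i|\bY,\bB_{A^c})|\bY]$. Therefore (\ref{eq:mmse}) gives
\[
\EE\sum_i\ \sum_{j\notin J^*:\ \iota_{ij}>\delta}\tau_{ij}\le2k\alpha m=o(n).
\]
Markov's inequality completes the proof of the claim about (c).

Now fix $M$ and consider the pairs with $\|Y_i\|\le M$. The data $(X_i,Y_i,\pi_{ij},\pi'_{ij})$ range over a compact set, and all the quantities in (a)--(c) are continuous functions of them. Suppose that (a)--(c) hold with $\delta=0$, so that $\Phi_{\pi_{ij}}=\Phi_{\pi'_{ij}}$. Observing $Y_i$ multiplies $\pi_{ij}$ and $\pi_{ij}'$ by a positive function of $x$. If $\iota_{ij}=0$, the bit and the symbol are thus independent under $\pi_{ij}$, and $\Phi_{\pi_{ij}}$ is constant. If $\tau_{ij}=0$, the symbol is a function of the bit under $\pi'_{ij}$, so $\Phi_{\pi'_{ij}}$ is constant or has the form (\ref{eq:logistic}). In both cases (a) gives $\Phi_{\pi_{ij}}\in\F$.

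By compactness, conditions (a)--(c) with small $\delta$ force $\mathrm{dist}_{X_i}(\Phi_{\pi_{ij}},\F)$ to be uniformly small. The pairs with $\|Y_i\|>M$ contribute at most $\kappa n\max_x\Pr\{\|x+Z\|>M\}$. Let $n\to\infty$, then $\delta\to0$, and then $M\to\infty$.
\end{IEEEproof}

A \emph{rule} is a function of $\by$ that is either constant or of the form $F(y_i)$ with $F\in\F_1$. In the second case we say that it \emph{reads} symbol $i$. A \emph{replica} of $\bB$ is a conditionally independent sample from its posterior given $\bY$.

\begin{lem}\label{lem:rules}
There are uniformly bounded rules $\theta_j^\bb$, for $j\in[m]$ and $\bb\in\{0,1\}^m$, such that for a replica $\bB'$,
\begin{align}
\sum_j\EE|p_j(\bY)-\theta_j^\bB(\bY)|&=o(n),\label{eq:approx}\\
\sum_j\Pr\{\theta_j^\bB\ne\theta_j^{\bB'}\}&=o(n).\label{eq:agree}
\end{align}
\end{lem}
\begin{IEEEproof}
\emph{Approximation.} Fix $\gamma$ and take the systems of Lemma \ref{lem:local}. Condition on $\bB$ and $\bY_{N^c}$, where $N=N_j$. Then $p_j$ is a continuous function $f$ of $\by_N$. It is given by Bayes' formula in terms of a distribution on the finite set $\{0,1\}\times\X^N$, and $|N|\le\kappa$. So $f$ ranges over a compact family.

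Let $\Psi_1$ be the sum over $i\in N$ of the distance from $f(\cdot,\bY_{N\setminus\{i\}})$ to $\F$, averaged over $\bY_{N\setminus\{i\}}$. Let $\Psi_2$ be the squared $L^2$ distance from $f$ to the set of functions $F(y_i)$ with $i\in N$ and $F\in\F$. For empty $N$ set both to zero. Both are continuous on the compact family.

Suppose that $\Psi_1=0$. For each $i\in N$, the map $\by_{N\setminus\{i\}}\mapsto f(\cdot,\by_{N\setminus\{i\}})$ is then a continuous map from a connected space into $\F$. Its image is either a single member of $\F_1$ or a set of constants. Hence either $f=F(y_i)$ for some $i$ and some $F\in\F_1$, or $f$ is constant. That is, $\Psi_2=0$. By (\ref{eq:compact}) and Lemma \ref{lem:line}, $\sum_j\EE\Psi_2=o(n)$.

Let $\bar p_j=\EE[p_j|\bB,\bY_N]$. Compare $p_j$ with $\bar p_j$, then $\bar p_j$ with $f$, and then $f$ with its nearest rule. Averaging over the value of $\bY_{N^c}$ that defines $f$ gives
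\[
\min_{\theta}\EE_Z(p_j-\theta)^2\le6\,\EE_Z(p_j-\bar p_j)^2+3\,\EE_Z\Psi_2 ,
\]
where the minimum is over all rules. Let $\theta_j^\bB$ attain it. This choice does not depend on $\gamma$, and $\gamma$ is arbitrary, so (\ref{eq:approx}) holds.

\emph{Agreement.} The pair $(\bB',\bY)$ has the same distribution as $(\bB,\bY)$. Hence
\begin{equation}\label{eq:close}
\sum_j\EE|\theta_j^\bB(\bY)-\theta_j^{\bB'}(\bY)|=o(n).
\end{equation}
Fix the values of $\bB$ and $\bB'$. Suppose that one of the two rules is $F(y_i)$ with $F\in\F_1$, and that the other is a different rule. Condition also on $\bY_{-i}$. As a function of $y_i$, the other rule is some $F'\in\F\setminus\{F\}$. The conditional density of $Y_i$ is proportional to
\[
W_x(y)W_{x'}(y)/(\chi W)(y),
\]
where $x$ and $x'$ are the two $i$th symbols and $\chi=P_{X_i|\bY_{-i}}$. These densities are positive and depend continuously on $\chi$, since $W_xW_{x'}/\min_{x''}W_{x''}$ is integrable. The parameters $(x,x',\chi,F,F')$ range over a compact set. So the conditional mean of $|F(Y_i)-F'(Y_i)|$ is bounded below by a positive constant. By (\ref{eq:close}), the expected number of disagreements of this kind is $o(n)$.

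It remains to treat two constant rules. Choose $\eps_n\to0$ so slowly that the sum in (\ref{eq:close}) is $o(\eps_nn)$. Round all constant rules down to one grid of spacing $\eps_n$ with a uniformly random offset. Two constants $a,a'$ are separated with probability at most $|a-a'|/\eps_n$. Some offset therefore gives (\ref{eq:agree}). The rounding preserves (\ref{eq:approx}).
\end{IEEEproof}

\subsection{The rules carry no information}

So far the rules may depend on the transmitted bits in an arbitrary way. In a reliable code, for example, $p_j$ is close to the constant rule $B_j$, and the rules contain the whole message. We now show that this cannot happen without extrinsic information.

\begin{lem}\label{lem:common}
There is a random vector of uniformly bounded rules $\bG=(G_1,\dots,G_m)$, jointly distributed with $(\bB,\bY)$, such that
\[
\sum_j\EE|p_j(\bY)-G_j(\bY)|=o(n),\qquad H(\bG)=o(n),\qquad\sum_i\EE\|P_{X_i|\bG}-P\|_1=o(n).
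\]
\end{lem}
\begin{IEEEproof}
Let $\bB^{(1)}=\bB$, and let $\bB^{(2)},\dots,\bB^{(k)}$ be further replicas. Let $J^*$ be the set of $j$ for which the $k$ rules $\theta_j^{\bB^{(l)}}$ are not all equal. By (\ref{eq:agree}), we can let $k=k_n\to\infty$ so slowly that $\EE|J^*|=o(n)$. Define $G_j$ to be the common rule for $j\notin J^*$, and the constant $0$ for $j\in J^*$. The first claim follows from (\ref{eq:approx}).

For each $l$ we have $H(\bG|\bB^{(l)})\le H(J^*)=o(n)$. The replicas are independent given $\bY$, so
\begin{equation}\label{eq:GY}
H(\bG|\bY)\le H(\bG|\bB^{(1)})+H(\bG|\bB^{(2)})+I(\bB^{(1)};\bB^{(2)}|\bY)=o(n).
\end{equation}
We next bound $I(\bG;\bY)$. Let $\rho_i$ be the distribution of $(X_i,Y_i)$ given $(\bY^{i-1},\bG)$, and let $\chi_i$ be its $\X$-marginal. Convexity and the chain rule give
\begin{equation}\label{eq:forward}
\sum_i\EE D(\rho_i\|\chi_i\times W)\le\sum_i\EE D(P_{Y_i|\bY^{i-1},\bG,\bB}\|W_{X_i})=I(\bG;\bY|\bB)=o(n).
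\end{equation}

Let $P(\cdot|y)$ be the single-symbol posterior for the prior $P$. By the chain rule for divergence,
\[
\sum_i\EE D\big(P_{X_i|\bY}\|P(\cdot|Y_i)\big)\le\Ext=o(n).
\]
Let $\hat P_i$ be the empirical distribution of the $i$th symbols of $\mu(\bB^{(1)}),\dots,\mu(\bB^{(k)})$. Then $\EE\|\hat P_i-P_{X_i|\bY}\|_1\le\sqrt{|\X|/k}$. Since $\bG$ is a \emph{symmetric} function of the replicas,
\[
P_{X_i|\bY^i,\bG}=\EE[\hat P_i\,|\,\bY^i,\bG].
\]
Jensen's inequality now gives
\begin{equation}\label{eq:backward}
\sum_i\EE\|P_{X_i|\bY^i,\bG}-P(\cdot|Y_i)\|_1\le\sum_i\EE\|\hat P_i-P(\cdot|Y_i)\|_1=o(n).
\end{equation}

Thus $\rho_i$ has forward channel close to $W$ and backward channel close to $P(\cdot|y)$. Define
\[
\psi(\chi)=\sum_x\int\big|\chi(x)W_x(y)-(\chi W)(y)P(x|y)\big|\,dy .
\]
By (\ref{eq:forward}), (\ref{eq:backward}) and the triangle inequality, $\sum_i\EE\psi(\chi_i)=o(n)$. The function $\psi$ is continuous. If $\psi(\chi)=0$, then $\chi(x)/P(x)=(\chi W)(y)/Q(y)$ for all $x$ and $y$, which forces $\chi=P$. By (\ref{eq:compact}),
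\[
\sum_i\EE\|\chi_i-P\|_1=o(n).
\]
Averaging $\chi_i$ given $\bG$ proves the third claim. Finally, $\chi_iW/Q\le\max_x\chi_i(x)/P(x)$, so
\[
I(\bG;\bY)\le\sum_i\EE D(P_{Y_i|\bY^{i-1},\bG}\|Q)
\le\sum_i\EE\left[D(\rho_i\|\chi_i\times W)+\log\max_x\frac{\chi_i(x)}{P(x)}\right]=o(n).
\]
Together with (\ref{eq:GY}), this gives $H(\bG)=o(n)$.
\end{IEEEproof}

\subsection{Reduction to a single symbol}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Take $\bG$ from Lemma \ref{lem:common}. Let $J_i$ be the set of $j$ for which $G_j$ reads symbol $i$. These sets are disjoint and are determined by $\bG$. Put $\hat p_j=\Pr\{B_j=1|Y_i,\bG\}$ for $j\in J_i$, and $\hat p_j=\Pr\{B_j=1|\bG\}$ when $G_j$ is constant.

By (\ref{eq:side}), $\sum_jI(B_j;\bG|\bY)\le\Dep+H(\bG)=o(n)$. With (\ref{eq:pinsker}) and Lemma \ref{lem:common}, this gives
\[
\sum_j\EE\big|\Pr\{B_j=1|\bY,\bG\}-G_j(\bY)\big|=o(n).
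\]
The value $G_j(\bY)$ is a function of the variables that define $\hat p_j$. By Jensen's inequality,
\begin{equation}\label{eq:hat}
\sum_j\EE|\hat p_j-G_j(\bY)|=o(n),\qquad\text{and hence}\qquad\sum_j\EE|\hat p_j-p_j|=o(n).
\end{equation}

For each value $g$ of $\bG$, let $r_i(g)=\sum_{j\in J_i}I(B_j;Y_i|\bG=g)$. By (\ref{eq:hat}) and the uniform continuity of $h$,
\begin{equation}\label{eq:rate}
nR(\mu)=\sum_j\big(H(B_j)-\EE h(\hat p_j)\big)+o(n)=\sum_jI(B_j;\bG)+\sum_i\EE r_i(\bG)+o(n).
\end{equation}
The bits are independent, so $\sum_jI(B_j;\bG)\le H(\bG)=o(n)$.

Let $e_i(g)$ be the sum of the following four terms, each computed given $\bG=g$:
\[
D\Big(P_{\bB_{J_i}|g}\Big\|\prod_{j\in J_i}P_{B_j}\Big),\qquad
\EE D(P_{Y_i|\bB_{J_i},X_i,g}\|W_{X_i}),\qquad
\|P_{X_i|g}-P\|_1,\qquad
\sum_{j\in J_i}\EE|\hat p_j-G_j(\bY)| .
\]
Sum over $i$ and average over $\bG$. The first terms total at most $I(\bB;\bG)$, because the sets $J_i$ are disjoint. The second terms total at most $I(\bG;\bY|\bB)$, as in (\ref{eq:forward}). With Lemma \ref{lem:common} and (\ref{eq:hat}), we get $\sum_i\EE e_i(\bG)=o(n)$.

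The sum $r_i(g)$ exceeds $I(\bB_{J_i};Y_i|\bG=g)$ by at most the first term. This mutual information exceeds $I(X_i;Y_i|\bG=g)$ by at most the second term. Therefore
\begin{equation}\label{eq:crude}
r_i\le\log|\X|+e_i .
\end{equation}

We claim that there are $\eps_0>0$ and $c_0\in(0,C]$ such that $e_i\le\eps_0$ implies $r_i\le C-c_0$. Otherwise there is a sequence of such conditional distributions of $(\bB_J,X,Y)$ with $e\to0$ and $\liminf r\ge C$. By the second and third terms, the distribution of $Y$ tends to $Q$ in total variation. By the fourth, every $\Pr\{B_j=1|Y\}$ is close to a member of $\F_1$, which is a finite set of nonconstant functions. By (\ref{eq:pinsker}), every $I(B_j;Y)$ is then at least a positive constant, and (\ref{eq:crude}) shows that $|J|$ stays bounded.

Pass to a subsequence on which $|J|$ is fixed and the distribution of $(\bB_J,X)$ converges. The distribution of $(\bB_J,X,Y)$ then converges in total variation. In the limit the bits are independent, $X\sim P$, and $Y=X+Z$ with independent noise. The mutual information between a bit and another random variable is continuous in total variation, so $\sum_jI(B_j;Y)\ge C$ in the limit. By Lemma \ref{lem:one}, $P$ is separable. This contradiction proves the claim.

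The claim and (\ref{eq:crude}) give $r_i\le C-c_0+(1+\eps_0^{-1}\log|\X|)e_i$ in all cases. By (\ref{eq:rate}),
\[
nR(\mu)\le n(C-c_0)+o(n).
\]
On the other hand, $\Ext=o(n)$ forces the symbol distribution to tend to $P$. Then (\ref{eq:loss}) and (\ref{eq:assume}) give $nR(\mu)=nC-o(n)$. So no sequence satisfies (\ref{eq:assume}), and the theorem follows.
\end{IEEEproof}

\section{The Capacity Loss}\label{sec:loss}

\subsection{Labelings and mappers with small redundancy}

For a mapper with symbol distribution $P$, define the \emph{redundancy}
\[
\varrho=H(P)-\frac1nH(\bX)=\frac1nD(P_\bX\|P^n).
\]
For an injective mapper with equiprobable bits and a uniform constellation of $2^L$ points, $\varrho=(L-m/n)\log2$. Let $\beta=\int\min_xW_x(y)\,dy$, which is positive.

\begin{theorem}\label{thm:label}
Let $P$ be nonseparable, and let $c=c(\X,P,K)$ be the constant of Theorem \ref{thm:main}. Every mapper of any length $n$, with $m\le Kn$ bits and symbol distribution $P$, satisfies
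\[
C-R(\mu)\ge c-\varrho/\beta .
\]
In particular, if $P$ is nonseparable and uniform on $2^L$ points, then every labeling of $\X^n$ loses at least $c(\X,P,L)>0$ per symbol, for every $n$.
\end{theorem}
\begin{IEEEproof}
Let $f(u)=\EE D(P_{\bX_{S_u}}\|P^{S_u})$. By (\ref{eq:russo}),
\[
f'(u)=\sum_i\EE D\big(P_{X_i|\bX_{S_u\setminus\{i\}}}\|P\big),
\]
which is nondecreasing in $u$. All the densities $W_x$ share a component of mass $\beta$. The channel is therefore a degraded version of an erasure channel with erasure probability $\beta$. Hence
\[
\Ext\le f'(1-\beta)\le f(1)/\beta=n\varrho/\beta .
\]
By (\ref{eq:loss}) and Theorem \ref{thm:main}, $n(C-R(\mu))\ge\Dep\ge cn-\Ext$.
\end{IEEEproof}

\subsection{The least loss at length $n$}

PBICM already uses common randomness for its interleaver and dither, so we allow it for the mapper too. A \emph{random mapper} is drawn from an arbitrary distribution and is known at both ends. Its rate and its symbol distribution are the averages over the draw.

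\begin{defn}
$C_n(K)$ is the supremum of the rate over all random mappers of length $n$ with at most $Kn$ bits and symbol distribution $P$.
\end{defn}

\begin{theorem}\label{thm:order}
Let $K\ge\log_2|\X|$. If $P$ is separable, then $C_n(K)=C$ for all $n$. Otherwise there are positive constants $c_-$ and $c_+$, depending only on $(\X,P,K)$, such that for all $n\ge2$,
\[
c_-\sqrt{\frac{\log n}{n}}\ \le\ C-C_n(K)\ \le\ c_+\sqrt{\frac{\log n}{n}} .
\]
The upper bound is attained with equiprobable bits.
\end{theorem}
\begin{IEEEproof}
The separable case follows from Lemma \ref{lem:one} and (\ref{eq:loss}). Assume that $P$ is nonseparable. For a mapper, write
\[
\imath(\bb,\by)=\sum_i\log\frac{W_{\mu_i(\bb)}(y_i)}{Q(y_i)} .
\]

\emph{Achievability.} Take $m=\lfloor(nC-a\sqrt{n\log n})/\log2\rfloor$ equiprobable bits, and draw all symbols of all words $\mu(\bb)$ independently from $P$. By Shannon's random coding bound (see \cite{PPV}), $\bB$ can be recovered with average error probability at most
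\[
\Pr\{\imath(\bB,\bY)\le m\log2+\log n\}+1/n .
\]
Here $\imath(\bB,\bY)$ is a sum of i.i.d.\ terms with mean $C$ and finite exponential moments. For a large constant $a$ and large $n$, Chernoff's bound makes the error probability at most $2/n$. By Fano's inequality each bit conveys at least $\log2-h(2/n)$. The total loss is thus $O(\sqrt{n\log n})$. Small $n$ are covered by increasing $c_+$.

\emph{Converse.} We show that every deterministic mapper with $m\le Kn$, whatever its symbol distribution, satisfies
\begin{equation}\label{eq:goal}
\Delta\ge c_-\sqrt{n\log n}.
\end{equation}
Averaging over the draw then proves the theorem. Let $n$ be large. We may assume that $\Delta\le n^{0.6}$. All error terms below are uniform over such mappers.

Let $\mu_S$ be the punctured mapper that keeps only the symbols in $S$. Put
\[
a_0=\max_x\int\frac{(Q-W_x)^2}{W_x}\in(0,\infty),\qquad t_0=\sqrt{\frac{\log n}{5a_0n}} .
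\]

\emph{Step 1: light puncturing keeps the dependence small.} We show that, uniformly in $t\le t_0$,
\begin{equation}\label{eq:punct}
\EE\,\Dep(\mu_{S_{1-t}})=o(n).
\end{equation}
Let $\ell_j(\bb,\by)=P_{B_j|\bY}(b_j|\by)/P_{B_j}(b_j)$, computed for the unpunctured mapper, and let
\[
\Gamma(\bb,\by)=\imath(\bb,\by)-\sum_j\log\ell_j(\bb,\by).
\]
Then $\EE\Gamma(\bB,\bY)=\Delta$ and $\EE e^{-\Gamma(\bB,\bY)}=1$. The negative part of $\Gamma$ thus has mean at most $1$, and Markov's inequality gives
\[
\Pr\{\Gamma(\bB,\bY)>n^{0.9}\}\le2n^{-0.3}.
\]

Form $\bY'$ from $\bY$ by replacing the entries outside $S_{1-t}$ with fresh samples from $Q$. Given $\bB$, its entries are independent with densities $(1-t)W_{X_i}+tQ$. The likelihood ratio of $(\bB,\bY')$ with respect to $(\bB,\bY)$ has second moment at most $(1+a_0t^2)^n\le n^{0.2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:change}
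\Pr\{\Gamma(\bB,\bY')>n^{0.9}\}\le\sqrt{2n^{-0.1}}\to0 .
\end{equation}

Let $\Sigma=\sum_i\EE D(W_{X_i}\|Q)$. The variable $\imath(\bB,\bY')$ has mean $\Sigma-O(tn)$ and second moment $O(n^2)$. Fix $\delta\in(0,1)$. Using $(1-\delta)P_{B_j|\bY}+\delta P_{B_j}$ as an auxiliary posterior gives
\[
\sum_jI(B_j;\bY')\ge\EE\sum_j\log\big((1-\delta)\ell_j(\bB,\bY')+\delta\big).
\]
The sum inside the expectation is always at least $m\log\delta$. Outside the event in (\ref{eq:change}), it is at least $\imath(\bB,\bY')-n^{0.9}+m\log(1-\delta)$. Therefore
\[
\sum_jI(B_j;\bY')\ge\Sigma+Kn\log(1-\delta)-o(n).
\]
Now $\Dep(\mu_S)=I(\bB;\bY_S)-\sum_jI(B_j;\bY_S)$, and $I(\bB;\bY_S)\le\Sigma$. The vector $\bY'$ is generated from $(S_{1-t},\bY_{S_{1-t}})$. Since $\delta$ is arbitrary, data processing proves (\ref{eq:punct}).

\emph{Step 2: integrating the extrinsic information.} For large $n$ and $t\le t_0$, the set $S_{1-t}$ has at least $n/2$ elements with probability at least $1/2$. In that case Theorem \ref{thm:main} applies to the punctured mapper, with $c=c(\X,P,2K)$. By (\ref{eq:punct}),
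\[
\EE\,\Ext(\mu_{S_{1-t}})\ge cn/4-o(n)\ge cn/5 .
\]
Let $f(u)=\EE D(P_{\bY_{S_u}}\|Q^{S_u})\ge0$. By (\ref{eq:russo}) and (\ref{eq:lambda}),
\[
f'(u)=\sum_i\EE D\big(P_{Y_i|\bY_{S_u\setminus\{i\}}}\|Q\big)\ge\lambda\,\EE\,\Ext(\mu_{S_u}).
\]
With (\ref{eq:loss}), we obtain
\[
\Delta\ge f(1)\ge\int_{1-t_0}^1f'(u)\,du\ge\lambda cnt_0/5 .
\]
This is (\ref{eq:goal}) for large $n$.

Finally, for every $n$ and $i$ we have $\lambda\,\EE D(P_{X_i|\bY_{-i}}\|P)\le D(P_\bY\|Q^n)$. Hence $\Delta\ge\lambda(\Dep+\Ext)/n\ge\lambda c$. This covers the finitely many remaining $n$, after decreasing $c_-$.
\end{IEEEproof}

We add two remarks.
\begin{itemize}
\item A loss of $\delta$ per symbol requires a mapper of length of order $\delta^{-2}\log(1/\delta)$, and this order suffices. A channel code with a fixed block error probability comes within $\delta$ of $C$ at length $O(\delta^{-2})$ \cite{PPV}. For small $\delta$, the mapper alone is longer than such a code.
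\item The converse allows many-to-one mappers, bits of unequal reliability and unquantized soft outputs. None of these improves the order attained by a random code followed by hard decisions.
\end{itemize}

\section{Discussion}\label{sec:disc}

On the AWGN channel, finite signal sets fall into two classes. For separable signals a mapper of length one is lossless. For all others, including 8-PSK and 16-QAM at every positive SNR, the BICM loss stays bounded away from zero under relabeling in any dimension. With a linear number of independent label bits, it can tend to zero only if the mapper has nonvanishing redundancy, and then no faster than $\sqrt{(\log n)/n}$. In this sense, independent binary decoders approach the CM capacity only if the mapper itself does error correction.

The scope of the results is limited in the following ways.
\begin{itemize}
\item The constants $c$ and $c_-$ come from compactness arguments. We do not determine the best labeling in high dimension, or the leading constant in Theorem \ref{thm:order}.
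\item The bounds concern $\sum_jI(B_j;\bY)$, which for equiprobable bits is the exact capacity of PBICM. They do not apply to multistage or iterative receivers. They also do not bound the mismatch capacity of the bit-metric decoder of \cite{Mismatched} over codes designed jointly across the bit levels.
\item The constellation is fixed and the noise is Gaussian. Fading channels, and constellations that grow with $n$ under a power constraint, are not covered.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Zehavi}
E.~Zehavi, ``8-PSK trellis codes for a Rayleigh channel,'' \emph{IEEE Trans. on Communications}, vol.~40, no.~5, 1992.

\bibitem{Caire}
G.~Caire, G.~Taricco, and E.~Biglieri, ``Bit-interleaved coded modulation,'' \emph{IEEE Trans. on Information Theory}, vol.~44, no.~3, 1998.

\bibitem{Wachsmann}
U.~Wachsmann, R.~F.~H. Fischer, and J.~B. Huber, ``Multilevel codes: Theoretical concepts and practical design rules,'' \emph{IEEE Trans. on Information Theory}, vol.~45, no.~5, 1999.

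\bibitem{Mismatched}
A.~Martinez, A.~Guill\'en~i F\`abregas, G.~Caire, and F.~Willems, ``Bit-interleaved coded modulation revisited: A mismatched decoding perspective,'' \emph{IEEE Trans. on Information Theory}, vol.~55, no.~6, 2009.

\bibitem{IF}
A.~Ingber and M.~Feder, ``Parallel bit interleaved coded modulation,'' arXiv:1007.1407, 2010.

\bibitem{Wideband}
A.~Martinez, A.~Guill\'en~i F\`abregas, G.~Caire, and F.~Willems, ``Bit-interleaved coded modulation in the wideband regime,'' arXiv:0710.4046, 2007.

\bibitem{AgrellAlvarado}
E.~Agrell and A.~Alvarado, ``On the BICM capacity,'' arXiv:1001.4548, 2010.

\bibitem{HighSNR}
A.~Alvarado, F.~Br\"annstr\"om, E.~Agrell, and T.~Koch, ``High-SNR asymptotics of mutual information for discrete constellations with applications to BICM,'' arXiv:1212.6526.

\bibitem{Shaping}
A.~Guill\'en~i F\`abregas and A.~Martinez, ``Shaping bits,'' arXiv:1001.3036, 2010.

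\bibitem{Gresset}
N.~Gresset, J.~J. Boutros, and L.~Brunel, ``Multidimensional mappings for iteratively decoded BICM on multiple-antenna channels,'' \emph{IEEE Trans. on Information Theory}, vol.~51, no.~9, 2005.

\bibitem{FourD}
A.~Alvarado and E.~Agrell, ``Four-dimensional coded modulation with bit-wise decoders for future optical communications,'' \emph{Journal of Lightwave Technology}, vol.~33, no.~10, 2015.

\bibitem{Studer}
C.~Studer, ``Mitigating the BICM loss in MIMO receivers with correlation-informed logits,'' arXiv:2611.12223, 2026.

\bibitem{KOP}
Y.~Kochman, O.~Ordentlich, and Y.~Polyanskiy, ``A lower bound on the expected distortion of joint source-channel coding,'' arXiv:1902.07979, 2019.

\bibitem{Montanari}
A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{European Trans. on Telecommunications}, vol.~19, no.~4, 2008.

\bibitem{Friedgut}
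E.~Friedgut, ``Boolean functions with low average sensitivity depend on few coordinates,'' \emph{Combinatorica}, vol.~18, no.~1, 1998.

\bibitem{GK}
P.~G\'acs and J.~K\"orner, ``Common information is far less than mutual information,'' \emph{Problems of Control and Information Theory}, vol.~2, no.~2, 1973.

\bibitem{Area}
A.~Ashikhmin, G.~Kramer, and S.~ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. on Information Theory}, vol.~50, no.~11, 2004.

\bibitem{GSV}
D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. on Information Theory}, vol.~51, no.~4, 2005.

\bibitem{Nelson}
E.~Nelson, ``The free Markoff field,'' \emph{Journal of Functional Analysis}, vol.~12, no.~2, 1973.

\bibitem{PPV}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. on Information Theory}, vol.~56, no.~5, 2010.

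\end{thebibliography}

\end{document}
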